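# High-Dimensional Performance of Joint $M$-estimators with Increasing Weights and of Random Löwner Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical limit law of joint $M$-estimators of location and scatter is derived with the dimension $m$ fixed. We find the limit law when $m$ grows and the number $N$ of real or complex elliptical samples lies between the orders $m^{3/2}$ and $m^2$. We treat smooth increasing weights and the smallest ellipsoid containing the sample (the Löwner ellipsoid), when the weights and the squared radii vary on the relative scale $m/N$. The shape error is asymptotically Gaussian. Its variance solves three scalar equations and can differ from the classical one. The location error is asymptotically Gaussian and independent of the shape for smooth weights, and for the Löwner ellipsoid if $N=o(m^2)$. We then count the contact points of the Löwner ellipsoid of a Gaussian sample, for $N$ from order $m^{3/2}$ up to $e^{O(m)}$. In $\mathbb R^m$ their number is asymptotic to $m^{3/2}\sqrt{\log(N/m^{3/2})}$ when $m^{3/2}\ll N\le e^{o(m)}$, and to an explicit fraction of $m^2/2$ when $N$ is exponential in $m$.

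## I. Introduction

Joint $M$-estimators replace the sample mean and covariance by weighted versions, with weights depending on the Mahalanobis distances [1], [2]. For complex elliptical data of fixed dimension, Mériaux *et al.* [3] showed that the two estimates are asymptotically Gaussian and independent, and gave their covariances. A scatter matrix has of the order of $m^2$ parameters. It is therefore natural to ask what becomes of such formulas when $N$ is not much larger than this.

High-dimensional studies such as [4], [5], [6] concern Maronna's and Tyler's weights. These satisfy $|u'(s)|\le u(s)/s$, so they are nearly constant over the distances produced by light-tailed data. Maximum likelihood for a log-concave density generator leads instead to nondecreasing weights, which can be steep. The extreme case is the Löwner ellipsoid, the maximum likelihood estimate for a uniform distribution on an ellipsoid. In the real case its weights form a D-optimal design [7]. It is determined by at most $m(m+3)/2$ contact points [8], and a generic convex body has exactly that many [9]. To our knowledge, neither its error nor its number of contact points has been determined for high-dimensional random samples.

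Theorem IV.1 gives the asymptotic performance of these estimators when $m^{3/2}\lesssim N\lesssim m^2$ and the radii and weights vary on the critical scale described in Section II. One quantity is left undetermined: for the center of the Löwner ellipsoid with $N\asymp m^2$, we only prove an upper bound. Theorem V.1 gives closed forms for the Löwner ellipsoid of Gaussian samples with $m^{3/2}\lesssim N\le e^{O(m)}$.

The scalar equations and the leave-one-out method come from high-dimensional regression [10], [11], and their variational form from [12]. Random rank-one designs of quadratic size arise in matrix sensing [13] and in ellipsoid fitting [14]–[18]. There all points must lie *on* the ellipsoid and no volume is minimized. The interpolation used in Appendix A is borrowed from that literature. The additional work here is to handle the log-determinant and the hard constraints, to show that the optimizer has no large eigenvalue, and to resolve the location, which is negligible at the scale of the scatter problem.

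Throughout, $\mathbb K=\mathbb R$ with $\beta=1$, or $\mathbb K=\mathbb C$ with $\beta=2$. The traceless Hermitian matrices form a real Euclidean space $\mathbb H_0$ of dimension $p\sim\beta m^2/2$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the real inner product. A bar denotes an average over the samples. Limits and the symbols $O$, $o$ applied to random quantities are meant in probability. The variable $G$ is standard normal and independent of everything else.

## II. Problem setup

Put $\epsilon=m/N$. We observe i.i.d. elliptical vectors
$$z_n=t_e+\sqrt{Q_n}\,\Lambda^{1/2}\omega_n,\qquad Q_n=m(1+\epsilon\xi_n),\qquad n\le N,\tag{1}$$
where $\omega_n$ is uniform on the unit sphere of $\mathbb K^m$ and independent of $Q_n$. As $m\to\infty$, we assume:

- **(A1)** $N/p\to\alpha\in[0,\infty)$ and $\liminf N/m^{3/2}>0$.
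- **(A2)** $\xi_n$ converges in law to some $\xi$, and $\sup_m\mathbb Ee^{c|\xi_n|}<\infty$ for some $c>0$.

These hold for Gaussian data with $N/m^{3/2}$ tending to a positive constant, and for uniform data in an ellipsoid with $\alpha>0$.

The estimator $(\hat t,\widehat M)$ minimizes
$$\mathcal L(t,M)=\log\det M+\epsilon^2\sum_n\rho(r_n),\qquad r_n=\frac1\epsilon\Big(\frac{d_n^2}{m}-1\Big),\tag{2}$$
where $d_n^2=(z_n-t)^HM^{-1}(z_n-t)$. We call $r_n$ the *residuals*. The loss $\rho$ is fixed and is of one of two kinds.

- **(S)** $\rho\in C^3(\mathbb R)$, $\rho'>0$, $\rho''>0$, $\rho''$ and $\rho'''$ are bounded, and $\rho'$ takes the value $1$.
- **(L)** $\rho=0$ on $(-\infty,0]$ and $\rho=+\infty$ elsewhere. In this case we assume that $\xi$ has no atoms.

In case (L), $\{d^2\le m\}$ is the Löwner ellipsoid, and the *contact points* are those with $r_n=0$.

The function $\mathcal L$ is convex in $\Theta=M^{-1}$ and $h=\Theta t$. A minimizer is unique, by strict convexity of $-\log\det\Theta$ in $\Theta$ and then of $d_n^2$ in $t$. It satisfies
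$$\sum_nw_n(z_n-\hat t)=0,\qquad \widehat M=\frac1N\sum_nw_n(z_n-\hat t)(z_n-\hat t)^H,\qquad w_n\in\partial\rho(r_n).\tag{3}$$
In case (S) this is the system of [3], with $u_1(\sqrt s)=u_2(s)=\rho'((s/m-1)/\epsilon)$.

## III. The limiting system

For $\kappa>0$, let $\Psi_\kappa(y)$ be the unique $w$ with $w\in\partial\rho(y-\kappa w)$. This function is nondecreasing and $1/\kappa$-Lipschitz. In case (S), $\Psi_\kappa'=\rho''/(1+\kappa\rho'')$, with $\rho''$ evaluated at $y-\kappa w$, and we set $\Psi_0=\rho'$. Write
$$y=\xi+b+\sqrt{\alpha\sigma}\,G,\qquad W=\Psi_\kappa(y),$$
and consider, for $\sigma,\kappa>0$ and $b\in\mathbb R$, the system
$$\mathbb EW=1,\qquad \kappa\big(1+\alpha\,\mathbb E\Psi_\kappa'(y)\big)=1,\qquad\sigma=\kappa^2\,\mathbb EW^2.\tag{4}$$
In case (L) we have $\Psi_\kappa(y)=y_+/\kappa$, and (4) becomes
$$\kappa=\mathbb Ey_+,\qquad\kappa+\alpha\,\mathbb P(y>0)=1,\qquad\sigma=\mathbb Ey_+^2.\tag{5}$$
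We shall approximate (L) by the losses $\rho_\gamma(r)=\mathbb E(r+\gamma G)_+^2/(2\gamma)$. They are of kind (S) and satisfy
$$0\le\rho_\gamma,\qquad\rho_\gamma\le\gamma\ \text{on }(-\infty,0],\qquad r\le\gamma\rho_\gamma'(r),\qquad r\rho_\gamma'(r)\ge-\gamma.\tag{6}$$

**Theorem III.1.** In cases (S) and (L), system (4) has exactly one solution. If $\xi$ has no atoms, the solution for $\rho_\gamma$ tends to the solution for (L) as $\gamma\to0$.

*Proof.* Put $s=\sqrt\sigma$ and $r=y-\kappa W$. By Gaussian integration by parts, the last two equations of (4) are equivalent to
$$\kappa=s/\|W\|_2,\qquad s=\|W\|_2-\sqrt\alpha\,\mathbb E[WG].\tag{7}$$
If $W\ge0$ and $\mathbb EW=1$, then $\mathbb E[WG]\le T+\|W\|_2\|(G-T)_+\|_2$ for every $T$. Hence
$$\sqrt\alpha\,\mathbb E[WG]\le C+\tfrac12\|W\|_2.\tag{8}$$

*Existence.* Let $\rho^*$ be the convex conjugate of $\rho$. Over $W\ge0$ in $L^2$ with $\mathbb EW=1$, maximize
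$$\mathbb E[W\xi-\rho^*(W)]-\tfrac12s(W)^2,\qquad s(W)=\big(\|W\|_2-\sqrt\alpha\,\mathbb E[WG]\big)_+.\tag{9}$$
This functional is concave, upper semicontinuous and, by (8), coercive. So it has a maximizer. Since $1$ is interior to the domain of $\rho^*$, there is a multiplier $b$ with $W\in\partial\rho(\xi+b+\sqrt\alpha sG-sW/\|W\|_2)$. If $s=0$, then $W$ is a.s. a function of $\xi$, which gives $s=\|W\|_2\geq 1$. Thus $s>0$ and (7) holds.

*Uniqueness.* Take two triples satisfying (7), and let $\chi$ be the cosine between $W$ and $W'$ in $L^2$. Monotonicity of $\partial\rho$ and (7) give
$$\begin{aligned}0&\le\mathbb E(W-W')(r-r')\\&=(b-b')\,\mathbb E(W-W')-(s-s')^2-(1-\chi)(s\|W'\|_2+s'\|W\|_2).\end{aligned}\tag{10}$$
If both means equal $1$, then $s=s'$ and $W=W'$. It follows that $\kappa=\kappa'$ and $b=b'$.

*Continuity.* For $\rho_\gamma$, (6) and (7) give
$$\mathbb E\xi+b-\kappa=\mathbb Er\le\gamma,\qquad\mathbb E[W\xi]+b-s^2=\mathbb E[Wr]\ge-\gamma.$$
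Also $\kappa\le s$ and $\|W\|_2\le2s+C$. So $s$, $b$ and $\|W\|_2$ stay bounded. Suppose that $s\to0$ along a subsequence on which $b$ converges. Then $r$ tends to an atomless limit. For $\delta>0$, $\mathbb P(r>\delta)\le\gamma/\delta$, and $W\to0$ uniformly on $\{r<-\delta\}$. Cauchy–Schwarz then gives $\mathbb EW\to0$, a contradiction. Every limit point therefore has $s,\kappa>0$ and solves the system for (L). ∎

## IV. Asymptotic distribution of the joint $M$-estimators

### A. Main theorem

Define the normalized errors
$$\mathbf a_N=\sqrt N\,\Lambda^{-1/2}(\hat t-t_e),\qquad\mathbf B_N=\sqrt N(V-I),\qquad V=\frac{m\,\Lambda^{-1/2}\widehat M\Lambda^{-1/2}}{\operatorname{tr}(\Lambda^{-1}\widehat M)}.$$
Fix $l$, and let $U$ be any deterministic $m\times l$ matrix with orthonormal columns. Let $\mathbf a$ be standard Gaussian in $\mathbb K^l$. Let $\mathbf B$ be an independent centered Gaussian Hermitian matrix with the same covariances as $\mathbf a\mathbf a^H$.

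**Theorem IV.1.** Assume (A1), (A2), and (S) or (L). Let $(\sigma,\kappa,b)$ solve (4). The estimator exists with probability tending to one, and the following hold.

1. *Scatter.*
$$\frac{\|\mathbf B_N\|_F^2}{m^2}\to\sigma,\qquad\frac N{m^2}\log\det(\Lambda^{-1}\widehat M)\to\frac\sigma2-b,\qquad U^H\mathbf B_NU\overset d\to\sqrt\sigma\,\mathbf B.$$
2. *Location.* Always $|\mathbf a_N|^2/m=O(1)$. In case (S), and in case (L) with $\alpha=0$,
$$\frac{|\mathbf a_N|^2}{m}\to\sigma,\qquad(U^H\mathbf a_N,\,U^H\mathbf B_NU)\overset d\to\sqrt\sigma\,(\mathbf a,\mathbf B).$$
3. *Contact points.* In case (L), the number $C_N$ of contact points satisfies $C_N/N\to\mathbb P(y>0)$. The same holds for the number of nonzero weights in (3).

*Comparison with the classical formula.* For the weights of case (S), the expression $\sigma_1$ of [3] tends to
$$\sigma_{\rm cl}=\frac{\mathbb E\rho'(\xi+b_0)^2}{(1+\alpha\,\mathbb E\rho''(\xi+b_0))^2},\qquad\text{where }\mathbb E\rho'(\xi+b_0)=1.$$
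The true value $\sigma$ has the same form, with $\rho'$ replaced by $\Psi_\kappa$ and Gaussian noise added to $\xi$.

If $\alpha=0$ and $\xi$ is not constant, then $\sigma<\sigma_{\rm cl}$. Indeed, $W_0=\rho'(\xi+b_0)$ is the unique maximizer of (9) without its last term. So $\|W\|_2\ge\|W_0\|_2$ would force $W=W_0$, hence $W=b-b_0$, and $\xi$ would be constant. For Gaussian data with $N\asymp m^{3/2}$, the classical formula thus fails for every loss of kind (S).

*Uniform data.* For the uniform law on an ellipsoid and $\alpha>0$, the variable $-\xi/\alpha$ is standard exponential. The Löwner ellipsoid then has $(1-\kappa+o(1))p$ contact points. The ratio of its volume to the true volume tends to $\exp((\sigma/2-b)/\alpha)$.

### B. Proof of Theorem IV.1

By equivariance we take $t_e=0$ and $\Lambda=I$. We first solve the problem with the location fixed at $0$. We then free the location, using the symmetry $z_n\mapsto-z_n$.

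#### 1) The random design

Let $Y_n=\omega_n\omega_n^H-I/m$ and $\mathcal Y(u)=\sum_nu_nY_n$. Let $R=(\langle Y_n,Y_j\rangle)$ be the Gram matrix. We use four facts.

**(R1)** Write $\omega=x/|x|$ with $x$ standard Gaussian. For $B\in\mathbb H_0$ we have $m\langle Y,B\rangle=\mathbb E[x^HBx\mid\omega]$. By Jensen's inequality,
$$\mathbb Ee^{m\langle Y,B\rangle}\le e^{2\|B\|_F^2}\qquad\text{if }\|B\|\le1/4.$$
So $m\langle Y,B\rangle/\|B\|_F$ has uniformly exponential tails. If $\|B\|_F\to s$ and $\|B\|\to0$, Lyapunov's theorem gives $\sqrt N\langle Y,B\rangle\overset d\to\sqrt\alpha\,sG$.

**(R2)** $Y$ is centered, with covariance $(1-1/m)/p$ times the identity of $\mathbb H_0$. For a deterministic operator $0\preceq A\preceq I$, concentration on the sphere gives $\langle Y,AY\rangle=\operatorname{tr}A/p+o(1)$.

**(R3)** For deterministic $u$, the matrix Bernstein inequality [19] gives $\|\mathcal Y(u)\|=O(\log m\,(|u|/\sqrt m+|u|_\infty))$. Union bounds give $\max|\xi_n|=O(\log m)$ and $\max_{n\ne j}|z_n^Hz_j|^2=O(m\log m)$. In particular $\|\overline{zz^H}-I\|\to0$.

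**(R4)** The vectors $\sqrt p\,Y_n$ are independent, have uniformly exponential marginals, and have squared norm $p(1-1/m)$. The restricted isometry theorem of [20] therefore gives the following for $j\le\min(N,p)$. With probability at least $1-Ce^{-c\sqrt j}$, every $u$ with at most $j$ nonzero entries satisfies
$$\big|\,\|\mathcal Y(u)\|_F^2-|u|^2\big|\le\Big(C\sqrt{j/p}\,\log\frac{eN}{j\sqrt{j/p}}+\frac2m\Big)|u|^2.$$
Hence $\|R-I\|\to0$ if $\alpha=0$.

More generally, let $k\le\min(N,p)$ and $N\le Tk$, and take $j=\lfloor ck/T\rfloor$ with $c$ small. With probability at least $1-Ce^{-c\sqrt{k/T}}$, for all $u$,
$$\|R\|\le CT^2,\qquad|u|\le C\big(\|\mathcal Y(u)\|_F+T^2|u|_1/\sqrt k\big).\tag{11}$$
The first bound follows by splitting $u$ into blocks of size $j$. For the second, separate the $j$ largest entries of $u$; the remainder has norm at most $|u|_1/\sqrt j$. Under (A1) we take $k=\min(N,p)$ and $T$ bounded.

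#### 2) Coordinates and an identity

Write $\Theta=(1+\epsilon\nu)I+(m/\sqrt N)\theta$ with $\theta\in\mathbb H_0$. Put $\vartheta=(\theta,\nu)$ and $\phi_n=(\sqrt NY_n,1)$. The matrix $\Phi$ with rows $\phi_n$ has norm $O(\sqrt N)$.

Let $D(X)=\operatorname{tr}X-\log\det X-m$. For $X\succ0$ we have $\|X-I\|_F\le C(\sqrt{D(X)}+D(X))$, and a bound on $D(X)$ bounds $\|X^{\pm1}\|$. At $t=0$,
$$r_n=\xi_n+(1+\epsilon\xi_n)\langle\phi_n,\vartheta\rangle,\qquad\frac N{m^2}\log\det M=\frac N{m^2}D(\Theta)-\nu.\tag{12}$$

Take any pairs $w_n\in\partial\rho(r_n)$ with $M_w=\overline{wzz^H}\succ0$, and put $g=\overline{wz}$. Let $r_n'$ be the residuals of an arbitrary $(t,\Theta^{-1})$. Expanding $\overline{wd^2}$ gives
$$\mathcal L(t,\Theta^{-1})=\text{const}+D(\Theta M_w)+\bar w\,t^H\Theta t-2\operatorname{Re}t^H\Theta g+\epsilon^2\sum_n\mathcal B_n,\tag{13}$$
where $\mathcal B_n=\rho(r_n')-\rho(r_n)-w_n(r_n'-r_n)\ge0$. The last term controls $\nu$, as follows.

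**Lemma IV.1.** Suppose that $\bar w\to1$ and $\overline{w^2}+\overline{r^2}=O(1)$. If $r_n'=r_n+(1+\epsilon\xi_n)u+e_n$ with $\overline{e^2}\to0$ and $\overline{\mathcal B}\to0$, then $u\to0$.

*Proof.* It suffices that $\mathcal B_n\ge c\min(1,|r_n'-r_n|^2)$ on a positive fraction of the indices. In case (S), use those with $|r_n|\le C$. In case (L), use those with $w_n\ge1/2$. ∎

#### 3) Known location

Call a random matrix $\Theta$ *regular* if $\nu\to b$, $\|\Theta^{\pm1}\|=O(1)$, and $\Theta=I+\Delta+E$ with
$$\|\Delta\|\to0,\qquad\frac N{m^2}\|\Delta\|_F^2\to\sigma,\qquad\frac N{m^2}\|E\|_F^2\to0.$$
By Taylor expansion, a regular matrix satisfies
$$\|\theta\|_F^2\to\sigma,\quad\|\theta\|\to0,\quad\frac N{m^2}D(\Theta)\to\frac\sigma2,\quad\Big\|\frac{\sqrt N}m(\Theta^{-1}-I)+\theta\Big\|_F\to0.\tag{14}$$

**Lemma IV.2.** With probability tending to one, $\mathcal L(0,\cdot)$ has a minimizer $M_0=\Theta_0^{-1}=\overline{wzz^H}$. The matrix $\Theta_0$ is regular, $\bar w\to1$, and $\overline{w^2}+\overline{r^2}=O(1)$. The empirical law of the residuals tends to the law of $y-\kappa W$. In case (S), or if $\alpha=0$, the empirical law of the weights tends to that of $W$, together with its second moment.

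*Proof.* See Appendices A–C. ∎

#### 4) Freeing the location

Use (13) with the pairs of Lemma IV.2. These depend only on the matrices $z_nz_n^H$. Given those matrices, the $z_n$ carry independent uniform signs. Averaging over the signs, $|g|^2$ has mean $(1+o(1))\epsilon\overline{w^2}$ and variance $O(m\log m/N^2)$. Hence
$$|g|^2=\epsilon\,(\overline{w^2}+o(1)).\tag{15}$$
The terms of (13) that involve $t$ explicitly sum to at least $-g^H\Theta g/\bar w\ge-O(|g|^2)(1+D(\Theta M_0))$. So $\mathcal L$ is coercive and has a minimizer. Comparison with $(0,M_0)$ gives
$$D(\widehat\Theta M_0)+|\hat t|^2+\epsilon^2\sum_n\mathcal B_n+\mathcal L(0,M_0)-\mathcal L(\hat t,\widehat M)=O(|g|^2).\tag{16}$$
Thus $\|\widehat\Theta-\Theta_0\|_F=O(\sqrt\epsilon)$, and Lemma IV.1 gives $\hat\nu-\nu_0\to0$. So $\widehat\Theta$ is regular, and its residuals have the same limiting law as before. With (12) and (14), this proves the first two limits of part 1 and the bound in part 2.

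#### 5) The location error

In the two cases named in part 2, we claim that
$$\hat t=\kappa g+o(\sqrt\epsilon).\tag{17}$$
By (15) and (4), this gives $|\mathbf a_N|^2/m\to\sigma$. Case (S) with $\alpha>0$ is treated in Appendix D.

Let $\alpha=0$, so that $\kappa=1$, and put $h=\Theta_0g/\bar w$. Since $\|R-I\|\to0$, there is $E\in\mathbb H_0$ with
$$z_n^HEz_n=2\operatorname{Re}h^Hz_n-h^HM_0h-\epsilon^{5/4}\quad\text{for all }n,$$
and $\|E\|_F=O(\sqrt{N\epsilon}/m)=o(\sqrt\epsilon)$.

At $\Theta=\Theta_0+E$ and $t=\Theta^{-1}h$, all the $d_n^2$ decrease by the same amount $(1+o(1))\epsilon^{5/4}$. Since $\rho$ is nondecreasing, $\mathcal B_n\le w_n|r_n'-r_n|$, so $\epsilon^2\sum\mathcal B_n=o(\epsilon)$. The nonconstant part of (13) therefore equals $-g^H\Theta_0g/\bar w+o(\epsilon)$ at this point. At the minimizer it is at least
$$\bar w\,(\hat t-g/\bar w)^H\widehat\Theta(\hat t-g/\bar w)-g^H\widehat\Theta g/\bar w.$$
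Since $\|\widehat\Theta-\Theta_0\|\to0$, (17) follows.

#### 6) Gaussian limits

By (14), the traceless matrix $\mathbf B_N/m$ has eigenvalues $\lambda_i$ with $\sum\lambda_i^2\to\sigma$ and $\max|\lambda_i|\to0$. Let $\tau_i$ be the coordinates of $\mathbf a_N/\sqrt m$ in an eigenbasis.

By rotation invariance, we may replace $U$ by $X(X^HX)^{-1/2}$, where $X$ is an independent Gaussian matrix. Since $X^HX/m\to I_l$, it suffices to study
$$\Big(\sum_i\tau_ix_i,\ \sum_i\lambda_i(x_ix_i^H-I_l)\Big),$$
with i.i.d. standard Gaussian $x_i\in\mathbb K^l$.

Choose $\delta\to0$ with $\max|\lambda_i|=o(\delta)$. The $O(\delta^{-2})$ indices with $|\tau_i|>\delta$ contribute an exactly Gaussian term to the first sum and $o(1)$ to the second. Lyapunov's theorem applies to the other indices, and the two sums are uncorrelated. This proves the limits in law.

#### 7) Contact points

The limiting law of the residuals is that of $\min(y,0)$. Hence $C_N/N\le\mathbb P(y\ge0)+o(1)$.

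For the converse we argue as in Efron's identity [21]. A point lying outside the Löwner ellipsoid of the other points has positive weight in (3), and is therefore a contact point. Apply step 4 to the other $N-1$ points. By (R1) and (14), the residual of the omitted point tends in law to $y$. The expected proportion of such points thus tends to $\mathbb P(y>0)=\mathbb P(y\ge0)$. Together with the upper bound in probability, this proves part 3. ∎

## V. The Löwner ellipsoid of a Gaussian sample

### A. Statement

**Theorem V.1.** Let $z_1,\dots,z_N$ be i.i.d. nondegenerate Gaussian vectors in $\mathbb K^m$, circular if $\mathbb K=\mathbb C$, and let $m\to\infty$.

1. If $N/m^{3/2}\to c_0\in(0,\infty)$, then $C_N/N\to\mathbb P(G>u)$, where $c_0\sqrt{2/\beta}\;\mathbb E(G-u)_+=1$.
2. If $N/m^{3/2}\to\infty$ and $\log N=O(m)$, define $q>1$ by
$$\frac{\beta m}2(q-1-\log q)=\log\frac N{m^{3/2}}.$$
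Then
$$C_N=(1+o(1))\frac{\beta m^2}2\Big(1-\frac1q\Big),\qquad\|V-I\|_F^2=\frac{4+o(1)}{\beta q(q-1)}.$$
In particular, $C_N=(1+o(1))\,m^{3/2}\sqrt{\beta\log(N/m^{3/2})}$ if $\log N=o(m)$.

The same counts hold for the nonzero weights in (3).

### B. Proof of Theorem V.1

Part 1 is Theorem IV.1 with $\alpha=0$ and $\xi\sim\mathcal N(0,2c_0^2/\beta)$. For part 2, we apply that theorem to the outermost points and show that the others have little effect.

#### 1) The upper tail

Pass to a subsequence with $q\to\bar q\in[1,\infty)$. Put
$$k=p(1-1/q),\qquad\alpha_0=1-1/\bar q,\qquad L=\log(N/m^{3/2}).$$
Then $k\asymp m^{3/2}\sqrt L$ and $\log(N/k)\sim L$.

Define $Q_0$ by $N\,\mathbb P(Q_n>Q_0)=k$. For bounded $x>1$, the gamma tail satisfies $-\log\mathbb P(Q_n>mx)\sim\beta m(x-1-\log x)/2$ whenever the right side diverges. Therefore $Q_0/m-1\sim q-1$.

Rescale the data so that $Q_0$ becomes $m$. From now on use the normalizations of Section IV with $k$ in place of $N$, so that $\epsilon=m/k$. The variable $\xi_n$ has a log-concave density. Since $\epsilon=o(q-1)$, its logarithmic derivative tends to $-\bar q$ on compact sets. Consequently $\mu(x)=(N/k)\mathbb P(\xi_n>x)$ satisfies
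$$\mu(x)\to e^{-\bar qx},\qquad\mu(x)\le Ce^{-x/2}\ \ (x\ge0),\qquad\mu(x)\le Ce^{2\bar q|x|}\ \ (x\le0).\tag{18}$$

#### 2) The outer layers

Let $\mathcal S_j=\{n:\xi_n>-j\}$. Let $M_j=\Theta_j^{-1}$ describe the smallest ellipsoid centered at $0$ that contains these points.

For fixed $j$, Lemma IV.2 applies conditionally on $|\mathcal S_j|$. In the present normalization, $\Theta_j$ is regular with constants $(\sigma_j,b_j)$ solving
$$I_1+\alpha_0I_0=1,\qquad I_2=\sigma,\qquad I_i=\int_{-j}^\infty\mathbb E(x+b+\sqrt{\alpha_0\sigma}\,G)_+^i\,\bar qe^{-\bar qx}dx.$$
Here $y_+^0$ means $1_{y>0}$.

For $j=\infty$ we have $I_i=i!\,\bar q^{-i}I_0$ and $I_0=\exp(\bar qb+\bar q^2\alpha_0\sigma/2)$. The solution is
$$I_0=1,\qquad\sigma_\infty=2/\bar q^2,\qquad b_\infty=-\alpha_0/\bar q.$$
This zero is nondegenerate, so it persists under locally uniformly small continuous perturbations. Uniqueness in Theorem III.1 then gives $(\sigma_j,b_j)\to(\sigma_\infty,b_\infty)$.

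#### 3) Adding layers

Put $J=\lfloor\log m/(200\bar q)\rfloor$, $\lambda=1000\bar q$ and $T_j=Ce^{2\bar qj}$. With probability tending to one, for all $j\le J$ we have $|\mathcal S_{j+1}|\le T_jk$ and (11) holds on $\mathcal S_{j+1}$.

Fix $C_0$ exceeding $1+|b_j|+\sqrt{\sigma_j}$ for all large $j$. Call $\Theta$ *good* if
$$|\nu|\le C_0,\qquad\|\theta\|_F\le C_0,\qquad\|\theta\|\le\frac1{8\lambda},\qquad\|\Theta^{\pm1}\|\le C_1.$$
Start from a large fixed $j_0\ge4C_0$. If $\alpha_0>0$, take $C_1=2$. If $\alpha_0=0$, choose $C_1$ after $j_0$. In both cases $\Theta_{j_0}$ is good, with a fixed margin, with probability as close to one as desired.

Suppose that $\Theta_j$ is good. The directions outside $\mathcal S_j$ are independent of it. Such a point has residual $r\le\xi+C_0+X$, where $X=\sqrt k\,|\langle Y,\theta_j\rangle|$. By (R1), $\mathbb Ee^{2\lambda X}\le C$ and $\mathbb EX^{16}\le C(k/p)^8$.

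The event $r>-j/2$ forces $X>j/4$, and $r_+\le X$. By the Cauchy–Schwarz and Markov inequalities, outside an event of probability $Ce^{-j}$,
$$\sum_{n\in\mathcal S_{j+1}\setminus\mathcal S_j}\big(1+(r_n)_+^2\big)1_{r_n>-j/2}\le k\,(k/p)^4e^{-240\bar qj}.\tag{19}$$
The constants so far do not depend on $C_1$.

Write $M_{j+1}=k^{-1}\sum w_nz_nz_n^H$ with $\sum w_n=k$. Put $\delta_j=D(\Theta_jM_{j+1})$ and $\ell_j=\log\det(\Theta_jM_{j+1})\ge0$. Then
$$\delta_j+\ell_j=\epsilon^2\sum_nw_nr_n(\Theta_j).$$
The traceless part of $M_{j+1}$ is $\epsilon\mathcal Y(w(1+\epsilon\xi))$. Its norm is at most $C(m/\sqrt k+\delta_j)$. So (11) gives $|w|\le C\sqrt k\,(T_j^2+\delta_j)$, and (19) yields
$$\delta_j+\ell_j\le C(k/p)e^{-120\bar qj}(T_j^2+\delta_j).$$
We absorb $\delta_j$ by taking $j_0$ large if $\alpha_0>0$, or $m$ large if $\alpha_0=0$. Then $|w|\le C\sqrt k\,T_j^2$. Using (12) for $\nu$, we also obtain
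$$\|\Theta_{j+1}-\Theta_j\|_F+|\vartheta_{j+1}-\vartheta_j|\le C\sqrt{k/p}\;e^{-50\bar qj}.\tag{20}$$
These increments have a small sum. By induction, goodness persists up to $J$, outside an event of probability $Ce^{-j_0}$.

#### 4) The center and the remaining points

Free the center for the points of $\mathcal S_J$. Sign symmetry gives $|g|^2=O(\epsilon T_J^4)=O(m^{-2/5})$. By (16) and (12), the resulting ellipsoid satisfies
$$|\hat t|+\|\widehat\Theta-\Theta_J\|_F+|\hat\vartheta-\vartheta_J|=O(m^{-1/5}).\tag{21}$$
A point outside $\mathcal S_J$ has $\mathbb P(r\ge0\mid\xi)\le Ce^{\lambda\xi}$. This follows from the bound on $X$ and the sub-Gaussian tail of $\hat t^H\widehat\Theta z$. By (18), the expected number of such points with $r\ge0$ is at most $Cke^{-998\bar qJ}\to0$.

So $(\hat t,\widehat M)$ is the Löwner ellipsoid of the whole sample. Since $j_0$ is arbitrary, $\widehat\Theta$ is regular with constants $(\sigma_\infty,b_\infty)$. Hence $\|V-I\|_F^2=(1+o(1))\sigma_\infty m^2/k$, as claimed.

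#### 5) Counting

Consider a contact point in $\mathcal S_{j+1}\setminus\mathcal S_j$, with $j_0\le j<J$. Either it is counted in (19), or its residual has changed by at least $1$ since step $j$. By (11), (20) and (21), the squared changes on $\mathcal S_{j+1}$ sum to at most
$$Ck(k/p)T_j^2e^{-100\bar qj}+O(kT_J^2m^{-2/5}).$$
These layers therefore contribute an arbitrarily small multiple of $k$ when $j_0$ is large. On $\mathcal S_{j_0}$, combine the same bound with the limiting residual law of Lemma IV.2. Since $I_0\to1$, we obtain $C_N\le(1+o(1))k$.

Conversely, fix $j$. Let $kX_j$ count the points of $\mathcal S_j$ that lie outside the Löwner ellipsoid of all the other points. They have positive weights. Apply step 4 to $N-1$ points and use (R1) to get
$$\mathbb EX_j\to\int_{-j}^\infty\mathbb P(x+b_\infty+\sqrt{\alpha_0\sigma_\infty}\,G>0)\,\bar qe^{-\bar qx}dx.$$
This limit tends to $1$ as $j\to\infty$. The variables $X_j\le|\mathcal S_j|/k$ are uniformly integrable in $m$, and $X_j\le1+o(1)$. The matching lower bound in probability follows. ∎

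## VI. Conclusion

Under (A1) and (A2), three scalar equations give the scatter error of $M$-estimators with smooth increasing weights and of the Löwner ellipsoid. They also give the location error, except for the Löwner center when $N\asymp m^2$, where the constant remains open. For Gaussian data they show that the classical variance formula fails for these weights at $N\asymp m^{3/2}$. They also yield the number of contact points, and hence the support size of the D-optimal design, from that order up to exponentially large samples.

## Appendix: Proofs of Lemma IV.2 and of (17)

### A. The case $\alpha=0$

Here $\kappa=1$. Choose $b_N$ so that the weights $w_n^*=\Psi_1(\xi_n+b_N)$ have mean $1$. Then $b_N\to b$. Put $r_n^*=\xi_n+b_N-w_n^*$, so that $w_n^*\in\partial\rho(r_n^*)$. We condition on the radii and set
$$w_n'=(1+\epsilon\xi_n)w_n^*,\qquad v_n=\frac{w_n^*+\epsilon b_N\xi_n}{1+\epsilon\xi_n},$$
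$$M^*=M_{w^*}=\overline{w'}I+\epsilon\mathcal Y(w'),\qquad\Theta^*=(1+\epsilon b_N)I-\epsilon\mathcal Y(R^{-1}v).$$
By (12), the residuals of $\Theta^*$ are exactly the $r_n^*$. We show that $\Theta^*$ is nearly the inverse of $M^*$.

Let $\Delta=-\epsilon\mathcal Y(w')$. By (R3) and (R4), $\|\Delta\|\to0$ and $(N/m^2)\|\Delta\|_F^2\to\sigma$. Expanding the fourth moment gives $\mathbb E\operatorname{tr}\mathcal Y(w')^4\le C(|w'|^4/m+|w'|_4^4)$. Hence $\|\Delta^2\|_F^2=O(m^3/N^2)=O(1)$. Also $\|\epsilon I\|_F=O(1)$ and $\epsilon|w'-v|=O(\epsilon^2\sqrt N)\to0$.

Put $u=(R-I)v$ and $\alpha_N=N/p$. Then
$$R^{-1}v=v-u+R^{-1}(R-I)u,\qquad u_n=\Big\langle Y_n,\sum_{j\ne n}v_jY_j\Big\rangle-\frac{v_n}m.$$
By (R1), $\mathbb Eu_n^4=O(\alpha_N^2)$ uniformly in $n$, so $\epsilon|u|=O(1)$. The term $R^{-1}(R-I)u$ therefore contributes $o(1)$ to $\Theta^*$ in Frobenius norm.

Split $u$ at the level $\delta=\alpha_N^{1/4}$. The small entries contribute $O(\delta)$ to $\|\epsilon\mathcal Y(u)\|$, because $\|\epsilon\sum\omega_n\omega_n^H\|\to1$. The large entries contribute $O(\epsilon\sqrt N\alpha_N/\delta)=o(1)$ in Frobenius norm. We conclude that
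$$\Theta^*=I+\Delta+E_1,\qquad M^*=I-\Delta+E_2,\qquad\|E_i\|_F=O(1),\quad\|E_i\|\to0.$$
Thus $\Theta^*\succ0$ and $D(\Theta^*M^*)=O(1)$.

Now use (13) with the pairs $(w^*,r^*)$ and $t=0$. A minimizer exists, and
$$D(\Theta_0M^*)+\epsilon^2\sum_n\mathcal B_n\le D(\Theta^*M^*)=O(1).$$
So $\|\Theta_0^{\pm1}\|$, $\|\Theta_0-\Theta^*\|_F$ and $\|M_0-M^*\|_F$ are $O(1)$, and $\overline{\mathcal B}=O(N/m^2)\to0$.

Lemma IV.1 gives $\nu_0\to b$. Hence $\Theta_0$ is regular and $|r-r^*|=o(\sqrt N)$. Finally, (R4) applied to the traceless part of $M_0-M^*$ gives $|w-w^*|=O(1/\epsilon)=o(\sqrt N)$. The law of large numbers for the $\xi_n$ completes the proof.

### B. Case (S) with $\alpha>0$

We first study the $1$-strongly convex function
$$\mathcal G(\vartheta)=\tfrac12\|\theta\|_F^2+\tfrac12(\nu-b)^2-\nu+\frac1N\sum_n\rho(\xi_n+\langle\phi_n,\vartheta\rangle).$$
In steps 1–3, $\vartheta$ is its minimizer, $r_n=\xi_n+\langle\phi_n,\vartheta\rangle$ and $w_n=\rho'(r_n)$. We write $H$ for the Hessian at $\vartheta$ and $\hat\kappa=\operatorname{tr}H^{-1}/p$. Stationarity reads
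$$\theta=-\mathcal Y(w)/\sqrt N,\qquad\bar w=1-(\nu-b).\tag{22}$$

**1) Removing one sample.** Let $\vartheta^{(n)}$ be the minimizer with the $n$th term deleted, and $H_n$ the corresponding Hessian. Put $y_n=\xi_n+\langle\phi_n,\vartheta^{(n)}\rangle$.

The norm of $\vartheta^{(n)}$ is at most that of the gradient at $0$, whose moments are all bounded. By (R1), the moments of $y_n$ are bounded too. Strong convexity gives
$$|\vartheta-\vartheta^{(n)}|\le w_n|\phi_n|/N,\qquad r_n\le y_n,\qquad0<w_n\le\rho'(y_n).\tag{23}$$
These bounds supply all the uniform integrability needed below.

Let $\kappa_n=\langle\phi_n,H_n^{-1}\phi_n\rangle/N$. By (R2), $\kappa_n=\operatorname{tr}H_n^{-1}/p+o(1)$. Consider
$$\vartheta'=\vartheta^{(n)}-\Psi_{\kappa_n}(y_n)H_n^{-1}\phi_n/N.$$
For $j\ne n$, the vector $H_n^{-1}\phi_j$ is independent of $\phi_n$. By (R1), passing to $\vartheta'$ changes all these residuals by $O(\log N/\sqrt N)$.

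In the expansion of $\nabla\mathcal G(\vartheta')$, the linear term cancels the contribution of sample $n$. As $\rho'''$ is bounded and $\|\Phi\|=O(\sqrt N)$, the remainder has norm $O(\log^2N/N)$. The same bound then holds for $|\vartheta-\vartheta'|$.

In particular, $H=H_n+\rho''(r_n)\phi_n\phi_n^T/N+o(1)$ in operator norm, and $\kappa_n=\hat\kappa+o(1)$. With the Sherman–Morrison formula we obtain, up to $o(1)$ errors,
$$w_n=\Psi_{\hat\kappa}(y_n),\qquad r_n=y_n-\hat\kappa w_n,\qquad\frac{\langle\phi_n,H^{-1}\phi_n\rangle}N=\frac{\hat\kappa}{1+\hat\kappa\rho''(r_n)}.\tag{24}$$

**2) There is no large eigenvalue.** By (22) and exchangeability,
$$\mathbb E\operatorname{tr}\theta^4=-\mathbb E\big[w_1\sqrt N\langle Y_1,\theta^3\rangle\big].$$
On the right we may replace $\theta$ by $\theta^{(1)}$. Indeed, their difference is $O(N^{-1/2})$. Each term of $\omega_1^H\theta^3\omega_1$ that is linear in this difference contains a factor $\theta^{(1)}\omega_1=O(m^{-1/2})$. The trace part carries a factor $1/m$.

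Let $\lambda_i$ be the eigenvalues of $\theta^{(1)}$. Write $\omega_1=x/|x|$ in an eigenbasis, and put $e_i=(\sqrt N/m)(|x_i|^2-1)$ and $\kappa'=\operatorname{tr}H_1^{-1}/p$. Then
$$\mathbb E\operatorname{tr}\theta^4=-\sum_i\mathbb E\Big[\lambda_i^3e_i\,\Psi_{\kappa'}\Big(\xi_1+\nu^{(1)}+\sum_j\lambda_je_j\Big)\Big]+o(1).$$
Condition the $i$th term on everything except $e_i$. It is the covariance of two functions of $e_i$ that are monotone in the same direction, so it is nonnegative. Hence $\mathbb E\operatorname{tr}\theta^4\to0$ and $\|\theta\|\to0$.

**3) Identifying the limit.** By (23), deleting sample $2$ as well changes $\vartheta^{(1)}$ by an $o(1)$ vector that is independent of $\phi_1$. The same holds with the indices exchanged.

By (R1), given the other samples, $(\xi_1,y_1)$ and $(\xi_2,y_2)$ are then asymptotically independent copies of $(\xi,\,\xi+\nu+\sqrt\alpha\|\theta\|_FG)$. A second-moment computation shows that empirical averages of continuous functions of polynomial growth differ by $o(1)$ from the corresponding expectations over $(\xi,G)$.

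Apply this and (24) to (22) and to $\operatorname{tr}(H^{-1}H)=p+1$. Every subsequential limit in law $(s',b',\kappa')$ of $(\|\theta\|_F,\nu,\hat\kappa)$ satisfies, almost surely,
$$\mathbb EW'=1-(b'-b),\qquad s'^2=\mathbb E[W'(\kappa'W'-\sqrt\alpha s'G)],\qquad1=\kappa'(1+\alpha\mathbb E\Psi'_{\kappa'}).$$
Here $W'=\Psi_{\kappa'}(\xi+b'+\sqrt\alpha s'G)$, and the expectations are over $(\xi,G)$.

The last two equations give (7). In (10) the first term is now $-(b-b')^2$. So $(s',b',\kappa')=(\sqrt\sigma,b,\kappa)$.

**4) Return to $\mathcal L$.** We now have $\|\theta\|\to0$, $\nu\to b$ and $\epsilon\max|\xi_n|\to0$. By (12), the gradient of $(N/m^2)\mathcal L(0,\cdot)$ at $\vartheta$ is $o(1)$.

On a small ball of fixed radius around $\vartheta$, the average $\overline{r^2}$ is bounded, so $\overline{\rho''(r)}\ge c$. There the Hessian in a direction $(\theta',\nu')$ is at least
$$c\|\theta'\|_F^2+\frac cN\sum_n\rho''(r_n)\big(\nu'+\sqrt N\langle Y_n,\theta'\rangle\big)^2\ge c'(\|\theta'\|_F^2+\nu'^2),\tag{25}$$
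because $\|R\|\le C$. Hence the minimizer $\vartheta_0$ exists and $|\vartheta_0-\vartheta|\to0$. Its residuals and weights differ from those of $\mathcal G$ by $o(\sqrt N)$ in norm. This proves the lemma in this case.

### C. Case (L) with $\alpha>0$

Complementary slackness gives $\bar w=1$. We first bound $\varpi=|w|/\sqrt N$.

For $S=\overline{zz^H}$, feasibility gives $\operatorname{tr}(\Theta_0S)\le m$. So $\log\det M_0\ge\log\det S$, and the right side is $O(1)$ by (R3) and (11). Since $\operatorname{tr}M_0-m=m\epsilon\,\overline{w\xi}$, for every $T>0$ we get
$$D(M_0)\le O(1)+CT+C\varpi\Big(\overline{(\xi-T)_+^2}\Big)^{1/2}.$$
The traceless part of $M_0$ is $\epsilon\mathcal Y(w(1+\epsilon\xi))$. Thus (11) gives $\varpi\le C(1+D(M_0))$. Taking $T$ large yields $\varpi=O(1)$.

Let $M_\gamma=\Theta_\gamma^{-1}$, $r^\gamma$ and $w^\gamma$ be the centered solution for $\rho_\gamma$. Optimality and (6) give $\log\det M_\gamma\le\log\det M_0+C\gamma$. On the other hand,
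$$D(\Theta_\gamma M_0)+\log\det M_0-\log\det M_\gamma=\epsilon^2\sum_nw_nr_n^\gamma\le C\gamma\,\overline{ww^\gamma}.$$
By Appendix B and Theorem III.1, the limit of $\overline{(w^\gamma)^2}$ is bounded as $\gamma\to0$. So $D(\Theta_\gamma M_0)$ and the difference of log-determinants are $O(\gamma)$ as $m\to\infty$, with constants independent of $\gamma$.

By (12), $\|\Theta_0-\Theta_\gamma\|_F+|\vartheta_0-\vartheta_\gamma|=O(\sqrt\gamma)$. Hence $|r-r^\gamma|=O(\sqrt{\gamma N})$. Let $m\to\infty$ and then $\gamma\to0$. Theorem III.1 completes the proof of Lemma IV.2. ∎

### D. Proof of (17) in case (S) with $\alpha>0$

Regard the $z_n$ as the columns of a real $\beta m\times N$ matrix $Z$. By (R3), $\|Z\|=O(\sqrt N)$. At the centered solution, put
$$K=\operatorname{diag}(\rho''(r_n)),\qquad H_0=\operatorname{diag}(I_p,0)+\Phi^TK\Phi/N,$$
$$P=I-\Phi H_0^{-1}\Phi^TK/N,\qquad\Gamma=KP.$$
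These matrices do not depend on the signs of the $z_n$. By (25), $H_0^{-1}$, $P$ and $\Gamma$ have bounded norms.

By (24), the analogue of $\Gamma$ for $\mathcal G$ has diagonal entries $\Psi_\kappa'(y_n)+o(1)$. It differs from $\Gamma$ by $o(\sqrt N)$ in Frobenius norm. Therefore $\operatorname{tr}\Gamma/N\to\psi:=\mathbb E\Psi_\kappa'(y)$.

**1) Two estimates.** Write
$$Z^Tg=\epsilon w(1+\epsilon\xi)+\zeta,\qquad\zeta_j=\frac1N\sum_{l\ne j}w_l\langle z_j,z_l\rangle.$$
The first term has norm $o(\sqrt{N\epsilon})$. Each $(P\zeta)_n$ is a quadratic polynomial in the signs. By (R3), its second moment is $O(\epsilon\log m)$. Its fourth moment is at most $81$ times the square of this, by hypercontractivity. Thus
$$\sum_n(P\zeta)_n^4=o(N\epsilon).\tag{26}$$

Next we show that
$$N^{-1}Z\Gamma Z^Tg=(\psi/\beta)\,g+o(\sqrt\epsilon).\tag{27}$$
Up to $O(\epsilon)$, the off-diagonal part of $\Gamma$ contributes
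$$N^{-2}\sum_{n\ne j,\ l\ne j}\Gamma_{nj}w_l\langle z_j,z_l\rangle z_n.$$
Average its squared norm over the signs. The terms with three distinct indices give $O(N^{-4}\|\Gamma\|_F^2|w|^2m^2\log m)=O(\epsilon^2\log m)$. The terms with $l=n$ give $O(m\log m/N^2)$, using $\|Z\|^2=O(N)$. Both are $o(\epsilon)$.

For the diagonal part, (11) applied in $\mathbb R^{\beta m}$ gives
$$N^{-1}\sum_n\Gamma_{nn}z_nz_n^T=(\psi/\beta+o(1))I+B,\qquad\|B\|_F=O(1).$$
The sign average of $|Bg|^2$ is $N^{-2}\sum w_n^2|Bz_n|^2$. This is $o(\epsilon)$, because $\sum|Bz_n|^2=O(N)$, $\max|Bz_n|^2=O(m)$, and the empirical second moments of the weights are uniformly integrable. This proves (27).

**2) An approximate minimizer.** Use the convex coordinates $(\vartheta,h)$, in which
$$d_n^2=z_n^H\Theta z_n-2\langle h,z_n\rangle+h^H\Theta^{-1}h.$$
Take
$$h=\kappa g,\qquad\eta=\frac{2N}{m^2}Z^Th,\qquad\vartheta=\vartheta_0+\delta,\qquad\delta=H_0^{-1}\Phi^TK\eta/N.$$
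Both $h$ and $\delta$ are $O(\sqrt\epsilon)$. The residual vector changes by $-P\eta+o(\sqrt{N\epsilon})$. By (26), the weight vector changes by $-\Gamma\eta+o(\sqrt{N\epsilon})$.

Since $\|\Theta_0-I\|\to0$, the gradient of $(N/m^2)\mathcal L$ in $\vartheta$ is
$$H_0\delta-\Phi^TK\eta/N+o(\sqrt\epsilon)=o(\sqrt\epsilon).$$
By (27) and (4), its gradient in $h$ is $2N/m^2$ times
$$h-g+Z\Gamma\eta/N+o(\sqrt\epsilon)=\big(\kappa(1+\alpha\psi)-1\big)g+o(\sqrt\epsilon)=o(\sqrt\epsilon).$$

The objective is strongly convex on a small fixed ball around $(\vartheta_0,0)$. Indeed, in a direction $(\theta',\nu',h')$, the log-determinant controls $\theta'$. The term $h^H\Theta^{-1}h$, whose coefficient is bounded below, controls $h'-\Theta'\Theta^{-1}h$. The argument of (25) then controls $\nu'$.

The minimizer is therefore within $o(\sqrt\epsilon)$ of $(\vartheta,h)$. Since $\|\widehat\Theta-I\|\to0$, (17) follows. ∎
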